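# Bandit Shortest Paths in Time-Varying Networks Are Computationally Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the online shortest path problem in networks whose links follow a known schedule, when routes may not revisit a vertex. With full information, regret $O(\mathrm{poly}(n)\sqrt T)$ is attainable in polynomial time, where $n$ is the number of links. With bandit feedback, the inefficient algorithm of Bartlett et al. [3] attains it up to logarithms. We show that, unless the randomized Exponential Time Hypothesis fails, *no polynomial-time bandit algorithm* has regret $\mathrm{poly}(n)T^\beta$ on all such networks for any $\beta<1$, even if the costs are fixed and noiseless. On complete networks with time-dependent costs, where exploration is easy, we show under the same hypothesis that the best exponent attainable in polynomial time is exactly $2/3$. For this routing problem, therefore, the improvement from $T^{2/3}$ to $\sqrt T$ cannot be made efficient. Our lower bounds use schedules with a slowly growing number of periods.

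## 1 Introduction

Online linear optimization is a game of $T$ rounds on a decision set $D\subset\mathbb R^n$. In round $t$ the player picks $x_t\in D$, the environment picks a cost vector $L_t$, and the player pays $L_t^\dagger x_t$. Performance is measured by the *regret*

$$R=\sum_{t=1}^T L_t^\dagger x_t-L_{\min},\qquad L_{\min}=\min_{x\in D}\sum_{t=1}^T L_t^\dagger x .$$

With full information the player sees $L_t$ after each round. Kalai and Vempala [15] showed that an efficient offline optimizer then gives an efficient algorithm with regret $O(\mathrm{poly}(n)\sqrt T)$. For nonnegative costs, the optimizer need only handle nonnegative inputs, as Dijkstra's algorithm does.

With bandit feedback the player sees only its own loss. The first algorithms for this setting were efficient and had regret of order $T^{2/3}$ [2, 21, 7, 10]. Dani et al. [8] reduced this to $\sqrt T$ in expectation. Bartlett et al. [3] obtained $O(n^{3/2}\sqrt T\ln(nT/\delta))$ with probability $1-\delta$ against an adaptive adversary, for every $D$. Their algorithm is inefficient. Motivated by routing in ad hoc networks, they asked whether it can be matched efficiently, if only for shortest paths.

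Much of this question has been answered positively. Efficient $\sqrt T$ algorithms exist for convex sets [1], including algorithms with high-probability bounds [19, 23]. Maiti et al. [20] gave a nearly optimal one for paths in acyclic graphs. For graphs with cycles they let the player use *walks*, which may revisit vertices. This may look like a harmless convenience, since removing a loop never increases a nonnegative cost.

We show that in time-varying networks it is essential. In such a network each link is available in a specified period, and a route must use its links in chronological order. This is the temporal network model of Kempe et al. [17], and schedules of this kind underlie delay-tolerant routing [13]. The schedule is known and is the same in every round. Assuming the randomized Exponential Time Hypothesis, the best exponents of $T$ in the regret are as follows, with polynomial factors in $n$ allowed. The bold entries are proved here.

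| Setting | Arbitrary networks | Complete networks |
|---|---|---|
| Full information, polynomial time | 1/2 | 1/2 |
| Bandit, unlimited time | 1/2 | 1/2 |
| Bandit, polynomial time, loops allowed | 1/2 | 1/2 |
| Bandit, polynomial time, loop-free routes | **1** | **2/3** |

Several earlier results are related. Kakade et al. [14] observed that a black-box optimizer for a restricted cone of costs may not suffice for bandit learning when no exploration basis is supplied. Given such a basis, their reduction and its successors [11] have regret of order $T^{2/3}$. Brukhim et al. [4] constructed a class of reward functions for which bandit learning is hard although standard offline operations are easy. Kosoy and Pathak [18] separated planning from learning in robust bandits. Kale et al. [16] proved hardness for shortest paths when an adversary removes links between rounds, an obstacle that is present with full information too. We know of no earlier work showing that bandit feedback alone makes a shortest path problem intractable.

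Our proof builds a network with one special link, the *door*. Every route through the door spells out a satisfying assignment of a given formula. Enforcing choices by making paths cross is an idea of Fortune et al. [9]. The new difficulty lies in the costs. A door route must be the cheapest, so the cost vector must encode a satisfying assignment. Yet the loss of every other route must reveal nothing about that assignment.

These demands conflict, because every crossing creates a shortcut, and a shortcut measures the links before and after it. We cancel each such measurement with a gadget, which creates further crossings. Treating one variable at a time would double the network with each variable. The key tool is a gadget that treats $c$ digits in base $b$ at once, while multiplying the number of links that need further treatment by only $cb^2$.

## 2 Preliminaries

A *network* is a directed multigraph with $n$ links, a source $s$, a destination $z$, and an integer *period* on each link. A *route* is an $s$–$z$ path that repeats no vertex and whose periods are nondecreasing. The decision set $D\subset\{0,1\}^n$ is the set of routes. Costs are nonnegative and satisfy $L_t^\dagger x\le1$ for $x\in D$. The player knows the network and $T$, and observes $\ell_t=L_t^\dagger x_t$.

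The offline problem is easy: run Dijkstra's algorithm on (vertex, period) pairs and erase any loops. Pairing these states with a hop count gives an acyclic graph, so [20] applies when loops are allowed.

The *complete network* with $N$ vertices and $q$ periods has a link $(u,u',\tau)$ for every $\tau\in\{1,\dots,q\}$ and all distinct vertices $u\ne z$ and $u'\ne s$. Every connection is then always available, at a cost that depends on when it is used.

An algorithm has *regret exponent* $\beta\ge0$ on a class of networks and environments if, for some constant $C\ge1$, it guarantees

$$\mathrm{Prob}\left(R\le Cn^CT^\beta\right)\ge 2/3$$

throughout the class and for all $T$. Our hard instances have $L_{\min}=0$. The lower bounds therefore also apply to expected regret, by Markov's inequality, and to regret against any multiple of $L_{\min}$. Running time means total time over the $T$ rounds.

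The randomized *Exponential Time Hypothesis* (ETH, see [12]) states that, for some $\sigma>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\sigma\nu})$.

## 3 Construction and Main Results

Let $\Phi$ be a CNF formula with $\nu$ variables and $\lambda$ occurrences of literals. Fix a power of two $b\ge2$ and integers $c,d\ge1$ with $cd\log_2b\ge\nu$. A *word* is an element $a=(a_1,\dots,a_c)$ of $\mathbb Z_b^c$. After padding, an assignment is a list of $d$ words. Each literal is then a condition of the form "digit $r$ of word $j$ lies in $I$". We call $j$ its *level*.

Some links will be *marked*, and we use the following gadgets.

- An *$(r,v)$-barrier* is a directed path. After its first vertex it visits a vertex $f(a)$ for each word with $a_r=v$, in lexicographic order. It then visits the two ends of its only marked link, the *middle*. It then visits a vertex $g(a)$ for each of the same words, in the same order, and finally its last vertex.
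- An *$(r,v)$-branch* is a marked link, its *lead*, followed in series by an $(r,v')$-barrier for every $v'\neq v$.
- An *$r$-block* consists of $(r,v)$-branches for all $v\in\mathbb Z_b$, in parallel.
- A *gate* consists of $r$-blocks for $r=1,\dots,c$, in series.

Thus an $(r,v)$-branch contains vertices $f(a)$ and $g(a)$ exactly when $a_r\ne v$.

**Construction 3.1.** The network $G_0$ begins with the *door* link, which leaves its source $s_0$. The clauses follow in series, ending at $z_0$. Each clause is a bundle of parallel *literal links*, one for each of its literals. All these links are unmarked and have period $0$. For $j=1,\dots,d$, we obtain $G_j$ from $G_{j-1}$ in three steps.

1. *Core.* Replace each marked link by a fresh gate. Replace each literal link of level $j$, with condition $(r,I)$, by a fresh $r$-block that retains only the branches with $v\in I$. New links inherit the period of the link they replace. Number the new barriers so that their digit index $r$ is nondecreasing, and write $f_m(a),g_m(a)$ for the vertices of barrier $m$.

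2. *Trees.* Create vertices $\mathrm{in}(\pi)$ and $\mathrm{out}(\pi)$ for each string $\pi$ of at most $c$ digits. The new source is $s_j=\mathrm{in}(\emptyset)$ and the new destination is $z_j=\mathrm{out}(\emptyset)$. For $|\pi|<c$ and $v\ne v'$, create a *crossing* $\chi(\pi,v,v')$. For each such $\pi$ and each $v$, add the following two *segments*, each made of $b$ marked links, with arithmetic modulo $b$:
$$\text{inbound:}\quad \mathrm{in}(\pi)\to\chi(\pi,v,v+1)\to\dots\to\chi(\pi,v,v+b-1)\to\mathrm{in}(\pi v),$$
$$\text{outbound:}\quad \mathrm{out}(\pi v)\to\chi(\pi,v-1,v)\to\dots\to\chi(\pi,v-b+1,v)\to\mathrm{out}(\pi).$$

3. *Tails.* For each word $a$, add an inbound path from $\mathrm{in}(a)$ to $s_{j-1}$. For $r=1,\dots,c$ in turn, it takes a marked link, *toll $r$*, to a fresh vertex, and then visits $f_m(a)$ for all new $(r,a_r)$-barriers in increasing order of $m$. It ends with one more marked link, toll $c+1$. Also add an outbound path from $z_{j-1}$ to $\mathrm{out}(a)$ that visits all the vertices $g_m(a)$ in *decreasing* order of $m$. The tolls are the only marked links in this step.

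Inbound links have period $-j$ and outbound links have period $j$. The inbound path from $s_j$ through $\mathrm{in}(a)$ to $s_{j-1}$ is *in-lane $a$*. The outbound path from $z_{j-1}$ through $\mathrm{out}(a)$ to $z_j$ is *out-lane $a$*.

The networks $G_d$ yield our two main results.

**Theorem 1** *Let $\beta<1$. Suppose that a randomized algorithm runs in time $\mathrm{poly}(n,T)$ and has regret exponent $\beta$ on all networks, against environments that use one fixed cost vector with $L_{\min}=0$. Then CNF-SAT has a randomized algorithm running in time $2^{O(\nu^{3/4})}\mathrm{poly}(\lambda)$. Under randomized ETH, this regret guarantee is impossible even in time $\exp(o(\ln^{4/3}(nT)))$. Both statements hold already for networks with $O(\ln^{1/3}n)$ periods in which the links of each period form an acyclic graph.*

One might suspect that the only obstacle is finding routes to explore with. The second result concerns a single explicit family of decision sets, in which every route is a combination of routes with at most three links, with coefficients in $\{-1,0,1\}$.

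**Theorem 2** *Consider the complete networks, with arbitrary $N$ and $q$.*

1. *There is an algorithm running in time $\mathrm{poly}(n,T)$ such that, against any adaptive adversary and with probability at least $1-\delta$, $R\le\mathrm{poly}(n)\,T^{2/3}\ln(e/\delta)$.*
2. *Let $\beta<2/3$. Suppose that an algorithm runs in time $\mathrm{poly}(n,T)$ and has regret exponent $\beta$ against i.i.d. environments with $L_{\min}=0$. Then CNF-SAT has a randomized algorithm running in time $2^{O(\nu^{3/4})}\mathrm{poly}(\lambda)$. Under randomized ETH, this regret guarantee is impossible even in time $\exp(o(\ln^{4/3}(nT)))$.*

Apart from the count of periods, Theorem 1 also holds for undirected networks that allow only one hop per period. To see this, order the links of each period topologically and give them distinct periods. Then replace each link by two undirected links, with consecutive periods, through a fresh vertex. Neither change affects the routes.

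## 4 Routes in the Network

In this section we describe all routes of $G_j$. Let $P$ be a route of $G_{j-1}$, and let $a$ be a word satisfying the literals of level $j$ on $P$. The *lift* $P{\uparrow}a$ follows in-lane $a$, then follows $P$ using the $(r,a_r)$-branch of every new $r$-block, and then follows out-lane $a$. These branches contain no vertex $f_m(a)$ or $g_m(a)$, and the two lanes are disjoint. Hence the lift is a route.

**Lemma 3** *For $j\ge1$, every route of $G_j$ has one of the following forms.*

1. *It follows an in-lane to a crossing $\chi(\pi,v,v')$, and then an out-lane to $z_j$. We say that it turns at stage $|\pi|+1$.*
2. *It follows in-lane $a$ to the vertex $f_m(a)$ of an $(r,a_r)$-barrier, follows that barrier to $g_m(a)$, and then follows out-lane $a$. We say that it turns at stage $c+r$.*
3. *It is a lift.*

**Proof:** Core links have periods strictly between $-j$ and $j$. So a route consists of a prefix of an in-lane $a$, a path in the core, and a suffix of an out-lane $a'$. If the core part is empty, the other two parts meet at a crossing, and we have the first form.

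Otherwise the core part starts at some $f_m(a)$ or at $s_{j-1}$, and it ends at some $g_{m'}(a')$ or at $z_{j-1}$. The route then contains the whole tree portion of both lanes. If $a\neq a'$, these portions share a crossing at the first digit where the words differ. Hence $a=a'$. Interior vertices of a barrier have one incoming and one outgoing core link. It follows that the core part contains $f_m(a)$ if and only if it contains $g_m(a)$.

Suppose the core part ends at $g_{m'}(a)$, so that it contains $f_{m'}(a)$. If it starts at $f_{m'}(a)$, we have the second form. If not, the inbound part must avoid $f_{m'}(a)$, so it stops at $f_m(a)$ for some $m<m'$. Then the core part contains $g_m(a)$. But the outbound part visits $g_m(a)$ after $g_{m'}(a)$, which repeats a vertex.

Finally, suppose the core part ends at $z_{j-1}$. The outbound part contains every $g_m(a)$, so the core part contains no $g_m(a)$ and no $f_m(a)$. It therefore starts at $s_{j-1}$ and uses the $(r,a_r)$-branch of every new $r$-block that it meets. Contracting the gadgets exhibits the route as a lift. ∎

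A route that turns uses only links created at level $j$. Consequently, a route through the door is an iterated lift of a route of $G_0$, and the words used in these lifts satisfy $\Phi$. Conversely, a satisfying assignment gives a door route: choose a true literal in each clause, and lift by the words of the assignment.

Every other route of $G_j$ is obtained by zero or more lifts from a route that turns at some stage $i\le 2c$ in some $G_{j'}$. We call $\theta=(j',i)$ its *type*. Such a route uses neither literal links nor the complete blocks that replace them. The type of a route, or its satisfying assignment, can be read off in polynomial time.

**Lemma 4** *All routes of type $\theta$ in $G_j$ have the same number $M_{j,\theta}$ of marked links, and $M_{j,\theta}\le(4bc)^j$. The network $G_d$ has at most $\lambda\, b^{O(c+d)}c^{O(d)}$ links.*

**Proof:** A route that turns at $\chi(\pi,v,v+i)$ uses $2b|\pi|$ links in complete segments, $i$ further inbound links, and $b-i$ further outbound links. A route that turns at stage $c+r$ has $2bc+r+1$ marked links. The lift of a route of type $\theta$ has $2bc+c+1+bc\,M_{j-1,\theta}$. The first claim follows by induction.

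Let $\mu_j$ be the number of marked links in $G_j$. A gate has $cb^2$ of them, so

$$\mu_j\le cb^2(\mu_{j-1}+\lambda)+6cb^{c+1}.$$

Each new barrier contains a marked link and accounts for $O(b^c)$ unmarked links, including those on the tails. There are $b^c$ other new unmarked links. Solving the recurrence and summing over $j$ gives the second claim. ∎

## 5 Analysis

We first construct costs that hide a satisfying assignment, and then prove the two theorems. Put

$$B=5c\,64^c(4bc)^d,\qquad K_{(j,i)}=8^iB^{d-j}.$$

### 5.1 Hidden Costs

Suppose $\Phi$ is satisfiable. Fix a satisfying assignment, and let $P_0^*,\dots,P_d^*$ be corresponding door routes, each a lift of the one before. Call a real vector $\kappa$, indexed by the types of $G_j$, *$j$-admissible* if

$$2K_\theta-B^{d-j}\le\kappa_\theta\le2K_\theta\quad\text{for all }\theta .$$

**Lemma 5** *For $0\le j\le d$ and each $j$-admissible $\kappa$, there are weights $w_\kappa$ on the links of $G_j$, with values in $[0,B^d]$, such that*

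1. *every route of type $\theta$ has weight $\kappa_\theta$;*
2. *$P_j^*$ has weight $0$;*
3. *the weights of unmarked links do not depend on $\kappa$.*

In the end we need only one choice of $\kappa$. The freedom to vary it is what lets each level cancel the information exposed by the next.

**Proof:** For $j=0$ there are no types, and we use zero weights. Let $j\ge1$, and let $y$ be word $j$ of the assignment. Abbreviate $K_{(j,i)}$ to $K_i$ and $\kappa_{(j,i)}$ to $\kappa_i$. Admissibility gives

$$K_i\le\kappa_i\le2K_i\quad(1\le i\le 2c),\qquad 2\kappa_{i-1}\le K_i/2\quad(2\le i\le 2c). \tag{1}$$

Any link not given a weight below has weight zero.

*Trees.* Let $A(\pi)$ be the weight of the inbound path from $s_j$ to $\mathrm{in}(\pi)$ plus that of the outbound path from $\mathrm{out}(\pi)$ to $z_j$. For $r=1,\dots,c$ and $|\pi|=r-1$, proceed as follows.

- If $\pi$ is not a prefix of $y$, put weight $\kappa_r-A(\pi)$ on each link leaving $\mathrm{in}(\pi)$.
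- If $\pi$ is a prefix of $y$, then for each $v\ne y_r$ put weight $\kappa_r$ on the inbound link entering $\chi(\pi,v,y_r)$ and on the outbound link leaving $\chi(\pi,y_r,v)$.

Inductively, $A$ vanishes on prefixes of $y$ and is at most $2\kappa_r$ on strings of length $r$. By (1), all these weights are nonnegative.

Consider the route that turns at $\chi(\pi,v,v')$. In the first case its weight is $\kappa_r$. In the second case, its inbound part pays $\kappa_r$ exactly when $y_r\in\{v+1,\dots,v'\}$. Its outbound part pays $\kappa_r$ exactly when $y_r\in\{v'+1,\dots,v\}$. These cyclic intervals partition $\mathbb Z_b$, so the weight is again $\kappa_r$.

*Tolls.* Let $X=2K_{2c}$, and let $h(a)$ be the number of digits in which $a$ differs from $y$. Weight the tolls of in-lane $a$ so that, for $r\le c$, the sum of $A(a)$ and the first $r$ tolls is

$$A_r(a)=\begin{cases}0&\text{if }a=y,\\ K_{c+r}/2&\text{if }a\ne y\text{ and }a_r=y_r,\\ \kappa_{c+r}&\text{if }a_r\ne y_r.\end{cases}$$

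Let toll $c+1$ bring this sum to $Xh(a)$. By (1) the successive sums never decrease, so the tolls are nonnegative.

*Barriers.* In every new $(r,y_r)$-barrier, put weight $K_{c+r}/2$ on the barrier link leaving $f(y)$ and on the barrier link entering $g(y)$. Put weight $\kappa_{c+r}-K_{c+r}$ on the middle.

Consider a route that turns at stage $c+r$ with word $a$. It pays $A_r(a)$ on its lanes, and there are three cases for its barrier.

- If $a_r\ne y_r$, the barrier is free.
- If $a=y$, the route uses all three weighted links.
- If $a\ne y$ and $a_r=y_r$, the route uses the middle and exactly one of the other two weighted links. It uses the first if $a$ precedes $y$, and the second if $a$ follows $y$.

In each case the total is $\kappa_{c+r}$. This proves the first property for routes that turn at level $j$. Note also that the barriers of an $(r,v)$-branch have total weight $\kappa_{c+r}\mathbf I\{v\ne y_r\}$.

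*Remaining core links.* For each $r$ and $v$, define a vector on the types of $G_{j-1}$ by

$$\kappa^{r,v}_\theta=\kappa_\theta-c\left(X+M_{j-1,\theta}\,\kappa_{c+r}\right)\mathbf I\{v\ne y_r\}. \tag{2}$$

By Lemma 4, the amount subtracted is at most

$$2c\,64^c\left(1+(4bc)^d\right)B^{d-j}\le(B-1)B^{d-j}.$$

So $\kappa^{r,v}$ is $(j-1)$-admissible, and induction supplies weights $w^{r,v}$ on $G_{j-1}$. These agree on unmarked links, and each unmarked link that survives in $G_j$ keeps this common weight. In the gate replacing a marked link $e$, give the lead of the $(r,v)$-branch weight $w^{r,v}(e)/c$.

Let $P$ have type $\theta$ in $G_{j-1}$. Adding the contributions of the lanes, the barriers and the remaining core links gives

$$w_\kappa(P{\uparrow}a)=Xh(a)+M_{j-1,\theta}\sum_{r:\,a_r\ne y_r}\kappa_{c+r}+\frac1c\sum_{r=1}^c w^{r,a_r}(P).$$

Since $w^{r,a_r}(P)=\kappa_\theta^{r,a_r}$, equation (2) shows that this equals $\kappa_\theta$. By Lemma 3, the first property now holds for all types.

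The route $P_j^*=P^*_{j-1}{\uparrow}y$ pays nothing on its lanes or barriers. On its remaining links it pays at most $\frac1c\sum_r w^{r,y_r}(P_{j-1}^*)=0$. This gives the second property.

The only nonzero weights on new unmarked links are the numbers $K_{c+r}/2$, which gives the third. Finally, each weight is either at most a weight of $G_{j-1}$, or at most $cX\le B^d$. ∎

From now on, let $w$ denote the weights on $G_d$ for the choice $\kappa_\theta=2K_\theta$. Some door route has weight zero. *Every route that avoids the door has weight $2K_\theta\ge1$, and this number can be computed without knowing a satisfying assignment.*

### 5.2 The Reductions

Take $k=\lceil\nu^{1/4}\rceil$ and set

$$b=2^k,\qquad c=k^2,\qquad d=k .$$

Then $cd\log_2b=k^4\ge\nu$. By Lemma 4, the quantity $H=nB^d$ satisfies

$$H\le 2^{O(k^3)}\mathrm{poly}(\lambda)=2^{O(\nu^{3/4})}\mathrm{poly}(\lambda). \tag{3}$$

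It also bounds the total weight of all links.

Both reductions simulate the bandit algorithm for $T=H^{O(1)}$ rounds under a time limit. They accept only when the algorithm plays a door route of $G_d$, so they never accept an unsatisfiable formula. We show that they accept a satisfiable formula with probability at least $1/2$. By (3), a bandit algorithm running in polynomial time then gives the stated running time for CNF-SAT. One running in time $\exp(o(\ln^{4/3}(nT)))$ decides 3-SAT in time $2^{o(\nu)}$, since for 3-SAT we may assume $\lambda=O(\nu^3)$.

**Proof of Theorem 1:** Run the algorithm on $G_d$, and answer each route of type $\theta$ with the loss $2K_\theta/H$. Suppose $\Phi$ is satisfiable. Until the first door route is played, this is an exact simulation of the fixed cost vector $w/H$, for which $L_{\min}=0$. A run with no door route has regret at least $T/H$.

As $\beta<1$, we can choose $T=H^{O(1)}$ with $T/H>Cn^CT^\beta$. A door route is then played with probability at least $2/3$.

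The network has $2k+1$ periods and $n\ge b^c=2^{k^3}$. The links of each period form an acyclic graph when they are created. Replacing links by fresh acyclic gadgets preserves this. ∎

On a complete network the player can probe every link, so exact simulation is no longer possible. Instead we make informative probes both expensive and noisy.

**Proof of Theorem 2, part 2:** Subdivide each link of $G_d$ to remove parallel links, keeping its weight on the first half. After shifting periods, regard the result as part of the complete network on the same vertices, with $q=2d+1$. Let $n$ now count the links of the complete network. Then (3) still holds for $H=nB^d$. Call the added links *foreign*, and call a route foreign if it uses one of them. Set

$$\rho=\lceil Cn^CT^\beta\rceil,\qquad \varepsilon=\frac1{100\,n\lceil\sqrt\rho\,\rceil}.$$

Suppose $\Phi$ is satisfiable. Define $\bar L(e)=1/(2n)$ on foreign links and $\bar L(e)=\varepsilon w(e)/H$ on the others. These numbers sum to at most $1/2+\varepsilon<1$. Independently in each round, let $L_t$ be the unit vector of link $e$ with probability $\bar L(e)$, and the zero vector with the remaining probability. A route $x$ then has a Bernoulli loss with mean $\bar L^\dagger x$. The route $P_d^*$ never incurs a loss, so $L_{\min}=0$ and $R=\sum_t\ell_t$.

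We first show that the algorithm finds the door in this environment. Let $S=\sum_t\bar L^\dagger x_t$. A Bernoulli variable $\ell$ with mean $p$ satisfies $\mathbb E\, e^{-\ell}\le e^{-p/2}$. Conditioning round by round gives $\mathbb E\, e^{S/2-R}\le1$, and so

$$\mathrm{Prob}(S>2R+6)\le e^{-3}.$$

Hence $S\le8\rho$ with probability at least $2/3-e^{-3}>0.6$. On this event, at most $16n\rho$ rounds use foreign routes. At most $8\rho H/\varepsilon\le1600\,nH\rho^{3/2}$ rounds use routes of $G_d$ that avoid the door. Since $3\beta/2<1$, we can choose $T=H^{O(1)}$ with

$$T>1616\,nH\rho^{3/2}.$$

Then, with probability at least $0.6$, a door route of $G_d$ is played after at most $16n\rho$ foreign rounds.

The reduction simulates this environment without knowing $w$, as follows.

- It answers a route of $G_d$ of type $\theta$ with a Bernoulli loss of mean $2\varepsilon K_\theta/H$. This is exact.
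- It answers a route with $m\ge1$ foreign links with a Bernoulli loss of mean $p=m/(2n)$.
- It stops when a door route of $G_d$ is proposed, or when a foreign route beyond the first $16n\rho$ is proposed.

In a foreign round we have $p\in[1/(2n),1/2]$, and the true mean is within $\varepsilon$ of $p$. By Lemma 8, the divergence of the true answer from the simulated one is at most $4n\varepsilon^2$. By the chain rule, the divergence between the two stopped transcripts is at most $64n^2\rho\varepsilon^2\le0.0064$. Their total variation distance is therefore less than $0.06$.

The simulation thus accepts with probability greater than $0.54$. This leaves room to sample the Bernoulli variables with finite precision. ∎

### 5.3 The Matching Upper Bound

The algorithm for part 1 of Theorem 2 separates exploration from exploitation, in the manner of [2, 21, 10]. We include the argument because all the routes played must be loop-free.

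**Proof of Theorem 2, part 1:** For a link $e=(u,u',\tau)$, let $\phi_e$ be the route

$$(s,u,1),\ e,\ (u',z,q),$$

omitting the first link if $u=s$ and the last if $u'=z$. Let $\mathcal W$ be the set of $s$–$z$ walks with nondecreasing periods and at most $N$ links. We identify a walk with its vector of link multiplicities when evaluating costs. A walk $W$ with links $e_1,\dots,e_m$ and intermediate vertices $u_1,\dots,u_{m-1}$ satisfies

$$W=\sum_{i=1}^m\phi_{e_i}-\sum_{i=1}^{m-1}\phi_{(s,u_i,1)}=:\sum_e\alpha_e(W)\,\phi_e .$$

Here $|\alpha_e(W)|\le N$, and $\alpha_e(W)$ is additive over the links of $W$.

Put $\gamma=T^{-1/3}$, $\Gamma=nN$ and $\eta=T^{-2/3}/\Gamma$. In round $t$, let $p_t$ be the distribution on $\mathcal W$ with

$$p_t(W)\propto\exp\Big(-\eta\sum_{t'<t}\widehat L_{t'}(W)\Big).$$

With probability $\gamma$, choose a link $e$ uniformly, play $\phi_e$, and set $\widehat L_t(W)=(n/\gamma)\,\ell_t\,\alpha_e(W)$. Otherwise draw a walk from $p_t$, play its loop erasure, and set $\widehat L_t=0$. By additivity, $p_t$ can be sampled by dynamic programming over vertices, periods and hop counts [22].

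The estimate $\widehat L_t(W)$ has conditional mean $L_t^\dagger W\in[0,N]$, and its magnitude is at most $\Gamma/\gamma$. Write $\widehat L_t(p_t)$ for its average under $p_t$, and define

$$Y_t(W)=\ell_t-L_t^\dagger W-\widehat L_t(p_t)+\widehat L_t(W).$$

Loop erasure does not increase the cost. Conditionally on the past, we therefore have

$$\mathbb E_tY_t\le\gamma,\qquad |Y_t|\le3\Gamma/\gamma,\qquad \mathbb E_tY_t^2\le10\,\Gamma^2/\gamma .$$

Let $\Lambda=\ln(4|\mathcal W|/\delta)$, and let $Z$ count the exploration rounds. By Lemma 6 and a union bound, with probability at least $1-\delta$ we have $Z=O(\gamma T+\Lambda)$ and, for all $W$,

$$\sum_tY_t(W)\le\gamma T+O\left(\Gamma\sqrt{T\Lambda/\gamma}+\Gamma\Lambda/\gamma\right).$$

Lemma 7 gives

$$\sum_t\left(\widehat L_t(p_t)-\widehat L_t(W)\right)\le\frac\Lambda\eta+\frac{\eta\,\Gamma^2Z}{2\gamma^2}.$$

Every route belongs to $\mathcal W$, so adding the last two bounds gives $R=O(\Gamma\Lambda T^{2/3})$. Since $|\mathcal W|\le(n+1)^N$, this completes the proof. ∎

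## 6 Conclusions and Open Problems

Under randomized ETH, end-to-end feedback makes loop-free routing in time-varying networks computationally hard, although the offline and full information problems are easy. On complete networks, the gap between $T^{2/3}$ and $\sqrt T$ is a gap between efficient and inefficient algorithms.

Our proof uses the periods to prevent a route from leaving one gate along an unused lane and entering another. It therefore does not settle whether simple paths in a directed graph with a single period can be learned in polynomial time. The same distinction between walks and paths appears in optimization from comparisons, where the shortest path algorithm of [6] queries walks. We also do not know whether the lower bound on running time can be raised from quasi-polynomial to exponential.

## A Standard Inequalities

The following facts are standard; see, for example, [5].

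**Lemma 6 (Bernstein's inequality for martingales)** *Let $X_1,\dots,X_T$ be martingale differences with $|X_t|\le U$, whose conditional variances sum to at most $V$ almost surely. For every $\Lambda>0$,*

$$\mathrm{Prob}\Big(\sum_tX_t>\sqrt{2V\Lambda}+\tfrac23U\Lambda\Big)\le e^{-\Lambda}.$$

**Lemma 7 (Exponential weights)** *Let $F_1,\dots,F_T$ be real functions on a finite set $\mathcal W$, let $\eta>0$, and let $p_t\propto\exp(-\eta\sum_{t'<t}F_{t'})$. For every $W\in\mathcal W$,*

$$\sum_t\left(\mathbb E_{p_t}F_t-F_t(W)\right)\le\frac{\ln|\mathcal W|}\eta+\frac\eta2\sum_t\|F_t\|_\infty^2 .$$

**Lemma 8** *The Kullback–Leibler divergence satisfies*

$$\mathrm{KL}\big(\mathrm{Bernoulli}(p')\,\|\,\mathrm{Bernoulli}(p)\big)\le\frac{(p'-p)^2}{p(1-p)}.$$

*Any two distributions $P,Q$ have total variation distance at most $\sqrt{\mathrm{KL}(P\|Q)/2}$.*
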